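\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{The Computational Price of Optimal Resource Allocation\\ under Multi-Armed Bandit Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-armed bandit model of Burnetas, Kanavetas and Katehakis, in which activations consume known amounts of resources that arrive at a constant rate. With known means the model is solved by one explicit linear program. We show that learning it with nearly optimal regret is nevertheless intractable. Unless $\NP\subseteq\BPP$, for every $\epsilon>0$ and every polynomial time algorithm whose average regret vanishes at a polynomial rate, there are instances with $k$ bandits on which the algorithm has regret at least $k^{1-\epsilon}\log n$ at polynomially large horizons $n$, while a uniformly fast policy has regret at most $C_\epsilon\log n$ at every horizon. A polynomial time algorithm attains $O(k\log k\log n)$ on these instances, so the exponent is sharp for them. Under the exponential time hypothesis the gap lasts for $2^{k^{\Omega(1)}}$ periods. We also give versions with means bounded away from $0$ and $1$, and with a single sequence of cost matrices that may be preprocessed without limit.
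\end{abstract}

\section{Introduction}

Consider a controller who activates one of $k$ independent bandits in each period. An activation yields a random reward with an unknown distribution and uses known amounts of several resources. The resources arrive at a constant rate and can be stored, but never borrowed. If the mean rewards were known, the best activation frequencies would solve a linear program (LP). \citet{bkk18}, extending their work on one resource \citep{bkk17}, derived a logarithmic lower bound for the regret of uniformly fast policies in this model. They also proposed an index policy, designed to attain the bound, which solves the LP with one mean inflated at a time.

Their program has two goals: the least possible regret on every instance, and a policy that is easy to compute. For unconstrained bandits both can be met \citep{lr85,bk96}. We prove that under side constraints they are incompatible, even if a loss of almost a factor $k$ is tolerated. Assume $\NP\not\subseteq\BPP$, and let $\alg$ be any polynomial time algorithm whose average regret vanishes at a polynomial rate. Theorem~\ref{th:main} gives problems, parameters $\bar\theta$ and uniformly fast policies $\pi^0$ whose regrets satisfy
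\[
R_{\pi^0}(\bar\theta,n)\le C_\epsilon\log n\quad(n\ge2),
\qquad
R_{\alg}(\bar\theta,n)\ge k^{1-\epsilon}\log n\quad(k^{q_0}\le n\le k^{q}).
\]
Here $q_0$ depends only on $\alg$, and $q$ is as large as we wish. On these instances the necessary amount of exploration does not depend on the number of bandits, yet $\alg$ pays nearly as much as a policy that tests all of them.

Logarithmic regret under resource constraints has been studied extensively since the work of \citet{bks18} and \citet{ad14} on bandits with knapsacks. See \citet{fj15} for fixed budgets, and \citet{kk22} and \citet{ety25} for replenished ones. For general structured bandits, the optimal coefficient of $\log n$ is the value of the program of \citet{gl97}, and it can be attained by solving that program repeatedly \citep{cmp17}. \citet{ccg21} identified the efficient solution of this program as a central question. They gave polynomial time methods for Gaussian combinatorial semi-bandits that admit budgeted linear maximization. The closest negative result we know is due to \citet{bm25}, who show that the regret lower bound of a communicating Markov decision process is hard to compute. Computational barriers to learning are also known for reinforcement learning with linear value functions \citep{kllm22}, and for robust bandits even when planning is easy \citep{kp26}.

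Our results differ from these barriers in two ways. First, they bound the regret of every efficient algorithm, whether or not it tries to compute the optimal coefficient, and they do so by a nearly linear factor. Hardness of approximating the coefficient is a corollary. Such a statement has to involve finite horizons, because a policy can spread an exponentially long computation over exponentially many periods. Second, the other tasks in our model are easy. Planning is an explicit LP, estimation is averaging, and an efficient policy has regret $O(\sqrt{kn}\log n)$ after a polynomial start-up cost. The intractable task is to decide how much exploration is enough.

The reason is that resource constraints can make bandits complementary, so that the current allocation is beaten only if a whole group of bandits is better than it seems. If every such group contains a constant fraction of the uncertain bandits, then $O(\log n)$ random spot checks exclude all the groups at once. If there are many small groups, nearly every bandit has to be examined. We show that it is NP-hard to tell these two situations apart.

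This is a robust form of a question about sparse solutions of linear systems. Hardness results for such questions, and their amplification by self-composition, go back to \citet{abss97} and \citet{ak98}. For binary linear codes, Song recently obtained a nearly linear hardness factor; see \citet{gao26}. We need nonnegative real solutions, soundness for approximate solutions, and many well spread solutions in the positive case, so we give direct constructions. They borrow the use of hashing to exploit a small support from \citet{marx13}, and the first one uses the expanders of \citet{guv09}. Additively separable list recoverable codes also serve for gap amplification in \citet{lz26}.

Section~2 describes the model and turns a linear system into an allocation problem. Section~3 gives a lower bound for the regret when small groups abound, and a block policy with small regret when they are absent. Section~4 applies these bounds three times: to prove the main theorem (Section~4.1), to obtain means bounded away from $0$ and $1$ (Section~4.2), and to obtain fixed cost matrices (Section~4.3). Four auxiliary lemmas are proved in the appendix.

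\section{Model Formulation}

A \emph{problem} has $k$ independent bandits and $L<k$ resources. An activation of bandit $i$ uses a known rational vector $c^i$ of resources, and a known rational vector $c^0$ arrives in each period. Only the net costs $\delta^i=c^i-c^0$ matter. As in \citet{bkk18}, each bandit is either \emph{cheap} ($\delta^i_j<0$ for all $j$) or \emph{expensive} ($\delta^i_j>0$ for all $j$), and both kinds occur.

A bandit pays either a known constant, $0$ or $1$, or independent Bernoulli rewards with an unknown mean $\theta_i\in(0,1)$. We write $\theta$ for the vector of unknown means and $\mu_i(\theta)$ for the mean of bandit $i$. This is a special case of the finite support model in Section~4.3 of \citet{bkk18}. Their convention of positive means is met by adding $1$ to all rewards, which changes no regret.

Let $T^i(n)$ be the number of activations of bandit $i$ in the first $n$ periods. An adaptive, possibly randomized, policy is \emph{feasible} if on every sample path
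\begin{equation}\label{eq:feas}
\sum_{i=1}^k T^i(n)\,\delta^i\le0,\qquad n=1,2,\ldots
\end{equation}
Let $\kappa=\lceil\max|\delta^i_j|/\min|\delta^i_j|\rceil$. The \emph{size} $\sigma$ of a problem is the length of its binary description plus $\kappa$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $x(S)=\sum_{i\in S}x_i$, the vectors $\ee_i$ are the unit vectors, and $\log$ is the natural logarithm.

\subsection{Optimal Solution Under Known Parameters}

For known $\theta$ the optimal average reward is
\begin{equation}\label{eq:lp}
z^*(\theta)=\max\Big\{\sum_i\mu_i(\theta)x_i\ :\ \sum_i x_i\delta^i\le0,\ \ \sum_i x_i=1,\ \ x\ge0\Big\}.
\end{equation}
By \eqref{eq:feas}, the frequencies $T^i(n)/n$ of a feasible policy satisfy the constraints of \eqref{eq:lp} on every sample path.

\subsection{Problems Generated by Linear Systems}

A \emph{system} $(A,J)$ consists of a rational matrix $A$ with $d'$ rows and columns $1,\ldots,d$, and a nonempty set $J$ of \emph{marked} columns. Each marked column has exactly one nonzero entry, which is $\pm1$. Let $w\ge1$ be the largest norm of a column. For $H\subseteq J$ and $x\in\mathbb{R}^d_+$ put
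\[
\err_H(x)=\|Ax\|+x(J\setminus H).
\]
Fix a \emph{margin} $\gamma\in(0,1]$. We call $H$ \emph{harmless} if
\begin{equation}\label{eq:harmless}
\err_H(x)\ge\gamma w\|x\|\qquad\text{for all }x\ge0.
\end{equation}
In words, the equations $Ax=0$ have no nontrivial nonnegative solution, even approximately, whose marked part is carried by $H$. Subsets of a harmless set are harmless. Whether a given set is harmless can be decided by one LP, which minimizes $\err_H$ over the simplex.

We associate with the system a problem $\mathcal{P}(A,J)$. Append to $A$ a zero column with index $0$, and split $A=A^+-A^-$ into its positive and negative parts. There are $L=(d+1)+2d'$ resources, one for each column and two for each row. There are $k=2(d+1)+L$ bandits, with the following net costs:
\[
\begin{array}{lll}
\text{consumer }i: & \phantom{-}(\ee_i,\,A^+\ee_i,\,A^-\ee_i)+\one/L, & i=0,\ldots,d,\\[2pt]
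\text{producer }i: & -(\ee_i,\,A^-\ee_i,\,A^+\ee_i)-\one/L, & i=0,\ldots,d,\\[2pt]
\text{supplier }j: & -\ee_j-\one/L, & j=1,\ldots,L.
\end{array}
\]
Consumers are expensive and the other bandits are cheap. The consumers $i\in J\cup\{0\}$ have Bernoulli rewards with means $\theta_i$. The other consumers pay $1$, and producers and suppliers pay $0$.

Activating producer $0$ and then consumer $0$ is a feasible cycle that earns $\theta_0/2$ per period. We call this allocation the \emph{incumbent}. The next lemma, proved in the appendix, compares it with the other allocations.

\begin{lemma}\label{lem:lp}
In the problem $\mathcal{P}(A,J)$ the following hold.

(a) If $x\ge0$, $x\ne0$ and $Ax=0$, then $z^*(\theta)$ is at least half of the smallest mean of a consumer $i$ with $x_i>0$.

(b) If $H$ is harmless, $\theta_0\ge1-\gamma/8$, and $\theta_i\le3/4$ for all $i\in J\setminus H$, then $z^*(\theta)=\theta_0/2$.
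\end{lemma}

For $G\subseteq J$ we define the parameter $\theta^G$ by
\begin{equation}\label{eq:thetaG}
\theta^G_0=1-\frac{\gamma}{16},\qquad
\theta^G_i=1-\frac{\gamma}{32}\quad(i\in G),\qquad
\theta^G_i=\frac12\quad(i\in J\setminus G).
\end{equation}

\section{Efficient Policies Under Unknown Parameters}

\subsection{The Regret Function}

The regret of a feasible policy $\pi$ is
\[
R_\pi(\theta,n)=E_\theta\Big[nz^*(\theta)-\sum_i\mu_i(\theta)T^i(n)\Big].
\]
The quantity in brackets lies in $[0,n]$ on every sample path. Following \citet{bkk18}, a feasible policy is \emph{uniformly fast} (f-UF) if $R_\pi(\theta,n)=o(n^a)$ for all $\theta$ and all $a>0$. The optimal coefficient at $\theta$ is
\[
M^*(\theta)=\inf_{\pi\text{ f-UF}}\ \limsup_{n\to\infty}\frac{R_\pi(\theta,n)}{\log n}.
\]

An \emph{algorithm} is a randomized program that reads the description of a problem and then acts as a feasible policy for it. It is \emph{efficient} if its first $n$ periods take time polynomial in $\sigma$ and $n$. It is \emph{polynomially consistent} if for some integer $b\ge2$ its regret is at most $\sigma^bn^{1-1/b}$, for all problems, all $\theta$ and all $n$. Some requirement of this kind is needed to exclude an algorithm that simply guesses $\theta$. Our problems will have $\sigma\le k^3$. On them, after tripling $b$, polynomial consistency gives
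\begin{equation}\label{eq:cons}
R_\pi(\theta,n)\le k^b\,n^{1-1/b}\qquad\text{for all }\theta.
\end{equation}

Algorithms with both properties exist. The following one combines the optimistic LP of \citet{ad14} with a rounding rule, and it is analyzed in the appendix.

\begin{lemma}\label{lem:ucb}
There is an efficient algorithm $\pi^U$ with $R_{\pi^U}(\theta,n)=O(\sqrt{kn}\log n+\sigma^2)$, where the implied constant is absolute. For each fixed problem and parameter its regret is $O(\log^2n)$.
\end{lemma}

\subsection{Lower Bound for the Regret}

We call a system \emph{$\lambda$-spread outside $G$} if there is a random vector $x$, taking finitely many values, such that always $x\ge0$, $x\ne0$ and $Ax=0$, and
\[
P(x_i>0)\le1/\lambda\qquad\text{for every }i\in J\setminus G.
\]
When $G=\emptyset$ we simply say \emph{$\lambda$-spread}. The next bound uses the change of measure of \citet{lr85}, applied to a group of bandits at a time.

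\begin{proposition}\label{prop:lb}
Suppose that $G$ is harmless and the system is $\lambda$-spread outside $G$. Let $b\ge2$, $K\ge1$ and $n>(384K/\gamma)^{2b}$. If $\pi$ is feasible up to period $n$ and $R_\pi(\theta^S,n)\le Kn^{1-1/b}$ for all $S\subseteq J$, then
\[
R_\pi(\theta^G,n)\ge\frac{\lambda\log n}{4b\log(16/\gamma)}.
\]
Consequently $M^*(\theta^G)\ge\lambda/(8\log(16/\gamma))$.
\end{proposition}

\begin{proof}
Write $\theta=\theta^G$. For $S\subseteq J$, let $T(S)$ count the activations of the consumers in $S$ up to period $n$. By Lemma~\ref{lem:lp}(b) the value of the LP is $\theta_0/2$, both at $\theta$ and after the means in $J\setminus G$ are raised from $1/2$ to $3/4$. Hence on every sample path
\begin{equation}\label{eq:path}
\sum_i\mu_i(\theta)T^i(n)+\tfrac14T(J\setminus G)\le n\theta_0/2.
\end{equation}
In particular $R_\pi(\theta,n)\ge\frac14E_\theta T(J\setminus G)$.

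Fix a value $x$ of the random solution. Let $S=\{i\in J\setminus G:x_i>0\}$ and $\theta'=\theta^{G\cup S}$. We claim that
\begin{equation}\label{eq:group}
E_\theta T(S)\ge\frac{\log n}{b\log(16/\gamma)}.
\end{equation}
Lemma~\ref{lem:lp}(a) gives $z^*(\theta')\ge\theta_0/2+\gamma/64$. Together with \eqref{eq:path}, this yields
\[
nz^*(\theta')-\sum_i\mu_i(\theta')T^i(n)\ge\gamma n/64-T(S)/2.
\]
The left side is always nonnegative, and on the event $\mathcal{E}=\{T(S)\le\gamma n/64\}$ it is at least $\gamma n/128$. Thus $P_{\theta'}(\mathcal{E})\le128Kn^{-1/b}/\gamma$.

Suppose that \eqref{eq:group} fails. Then $E_\theta T(S)\le\log n\le n^{1-1/b}$, so Markov's inequality gives $P_\theta(\mathcal{E}^c)\le64n^{-1/b}/\gamma$. The Kullback--Leibler divergence from a Bernoulli law with mean $1/2$ to one with mean $1-\gamma/32$ is at most $\frac12\log(16/\gamma)$. The divergence between the laws of the history under $\theta$ and $\theta'$ is therefore at most $(\log n)/(2b)$. The Bretagnolle--Huber inequality \citep[Theorem~14.2 and Lemma~15.1]{ls20} now gives
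\[
\tfrac12n^{-1/(2b)}\le P_\theta(\mathcal{E}^c)+P_{\theta'}(\mathcal{E})\le192Kn^{-1/b}/\gamma,
\]
which contradicts the choice of $n$. This proves \eqref{eq:group}.

Average \eqref{eq:group} over $x$. The left side becomes at most $E_\theta T(J\setminus G)/\lambda$, and the first assertion follows. Since there are finitely many parameters $\theta^S$, an f-UF policy meets the hypothesis with $b=2$ and $K=1$ for all large $n$. This gives the second assertion.
\end{proof}

\begin{remark}
The coefficient in the lower bound of \citet{bkk18} is a sum over the nonoptimal bandits that enter a unique optimal solution when their own parameter alone is changed. It can be smaller than $M^*$. Take $A=(1\ \ {-1})$, $J=\{1,2\}$ and $\gamma=1/2$. Both $\{1\}$ and $\{2\}$ are harmless, so by Lemma~\ref{lem:lp}(b) their sum is empty at $\theta^\emptyset$. But $x=(1,1)$ shows that the system is $1$-spread, so $M^*(\theta^\emptyset)>0$. In this example the LP is degenerate. Remark~\ref{rem:nondeg} shows that nondegeneracy does not remove the computational barrier.
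\end{remark}

\subsection{A Block Policy Based on Spot Checks}

The policy uses a number $\beta\in(0,1)$, a set $I\subsetneq J$ of consumers that it examines individually, and a probability distribution $\nu$ on $J\setminus I$. We call $G\subseteq I$ \emph{safe} if
\[
G\cup H\text{ is harmless for every }H\subseteq J\setminus I\text{ with }\nu(H)\le\beta.
\]
A safe set is harmless, and its subsets are safe. Until Section~4.3 we shall take $I=\emptyset$, and we then call the system safe if $\emptyset$ is safe.

To \emph{observe} a marked consumer $i$, we activate the suppliers of the two resources in the support of $(\ee_i,A^+\ee_i,A^-\ee_i)$, and then consumer $i$. This takes three periods and needs no initial stock. In a \emph{spot check} we draw $i$ from $\nu$ and observe it $\lceil32\log(8/\beta)\rceil$ times. The check is \emph{positive} if the average of these observations exceeds $5/8$.

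\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{POLICY $\pi^0$.} Block $l=1,2,\ldots$ has four steps. All statistics are computed from Steps 1--3 of blocks $1,\ldots,l$.

\medskip
\textbf{Step 1.} Run $\lceil512/\gamma^2\rceil$ cycles of the incumbent. Let $\hat\theta_0$ be the average reward of consumer $0$.

\medskip
\textbf{Step 2.} Make $\lceil24/\beta\rceil$ independent spot checks. Let $\hat p$ be the fraction of positive checks.

\medskip
\textbf{Step 3.} Observe each $i\in I$ exactly $\lceil32(1+\log|I|)\rceil$ times. Let $\hat G$ be the set of $i\in I$ whose average exceeds $5/8$.

\medskip
\textbf{Step 4.} \emph{Accept} if $\hat\theta_0\ge1-3\gamma/32$, $\hat p\le\beta/4$, and $\hat G$ is safe. In that case run the incumbent for $2^l$ periods. Otherwise run a fresh copy of $\pi^U$ for $2^l$ periods.
\end{tcolorbox}

Every step is feasible from an empty stock, so $\pi^0$ is feasible. The only demanding computation is to decide whether $\hat G$ is safe, which can be done by solving exponentially many LPs.

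\subsection{Regret of the Block Policy}

Put $\tau=\beta^{-1}\log(8/\beta)+|I|\log(|I|+2)$. Steps 2 and 3 take $O(\tau)$ periods in each block.

\begin{proposition}\label{prop:ub}
There is an absolute constant $C_0$ such that the following hold for $n\ge2$.

(a) The policy $\pi^0$ is f-UF, and $R_{\pi^0}(\theta,n)\le C_0(\sqrt{kn}+\sigma^2+\gamma^{-2}+\tau)\log n$ for all $\theta$.

(b) If $G\subseteq I$ is safe, then $R_{\pi^0}(\theta^G,n)\le C_0\tau\log n$.
\end{proposition}

\begin{proof}
We first bound the errors of the three statistics in block $l$.

By Hoeffding's inequality, $\hat\theta_0$ deviates from $\theta_0$ by $\gamma/32$ in a given direction with probability at most $e^{-l}$. By the same inequality and a union bound, with probability at least $1-e^{-l}$ the set $\hat G$ contains all $i\in I$ with $\theta_i>3/4$ and no $i$ with $\theta_i\le1/2$.

A spot check that draws $i$ is positive with probability at most $\beta/8$ if $\theta_i\le1/2$, and with probability at least $1/2$ if $\theta_i>3/4$. The fraction $\hat p$ is based on at least $24l/\beta$ independent checks. The multiplicative Chernoff bounds therefore give $P(\hat p>\beta/4)\le e^{-l}$ if $\theta_i\le1/2$ on $J\setminus I$, and $P(\hat p\le\beta/4)\le e^{-l}$ if $\nu\{i:\theta_i>3/4\}>\beta$.

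At most $1+\log_2n$ blocks begin by period $n$, and each period adds at most $1$ to the regret. If the incumbent is optimal, its complete cycles add nothing, and an unfinished last cycle adds at most $1$.

(b) At $\theta^G$ the incumbent is optimal by Lemma~\ref{lem:lp}(b). Block $l$ fails to accept with probability at most $3e^{-l}$. The regret is thus at most $1+O(\tau\log n)+3\sum_l(2/e)^l$.

(a) Suppose that the incumbent is not optimal at $\theta$, and let $H=\{i\in J:\theta_i>3/4\}$. By Lemma~\ref{lem:lp}(b), either $\theta_0<1-\gamma/8$, or $\nu(H\setminus I)>\beta$, or $H\cap I$ is not safe. In each case block $l$ accepts with probability at most $e^{-l}$. So for every $\theta$, the runs of the incumbent in Step 4 contribute $O(1)$ to the regret in total.

Steps 1--3 contribute $O((\gamma^{-2}+\tau)\log n)$. The run of $\pi^U$ in block $l$ lasts at most $\min(2^l,n)$ periods before the horizon. Summing the first bound of Lemma~\ref{lem:ucb} over the blocks gives $O((\sqrt{kn}+\sigma^2)\log n)$. Summing the second gives $O(\log^3n)$ for fixed $\theta$, so $\pi^0$ is f-UF.
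\end{proof}

\subsection{From Small Regret to a Decision Procedure}

A policy that satisfies \eqref{eq:cons} and has small regret at $\theta^G$ reveals that the system is not spread. Its regret can be measured by simulation.

\begin{proposition}\label{prop:sim}
Fix $\epsilon\in(0,1)$ and an integer $b\ge2$, and put $q_0=2b(b+30)$. Let $k$ be large in terms of $\epsilon$ and $b$, let $\gamma\ge k^{-29}$ be a power of two, and let $\bar n\ge k^{q_0}$ be an integer. Let $\pi$ be a policy for $\mathcal{P}(A,J)$ that is feasible and satisfies \eqref{eq:cons} up to period $\bar n$. Given $G\subseteq J$, there is a procedure that solves one LP, simulates $\bar n^3$ runs of $\pi$ of length $\bar n$, and with probability at least $0.9$ behaves as follows.

(a) It answers ``yes'' if the system is $k^{1-\epsilon/2}$-spread outside $G$.

(b) It answers ``no'' if $G$ is harmless and $R_\pi(\theta^G,n)<k^{1-\epsilon}\log n$ for some $n\in[k^{q_0},\bar n]$.
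\end{proposition}

\begin{proof}
Decide by an LP whether $G$ is harmless, and answer ``yes'' if it is not. Otherwise $z^*(\theta^G)=\theta^G_0/2$. Estimate $R_\pi(\theta^G,n)$ for all $n\le\bar n$ by averaging over the runs. By Hoeffding's inequality, all estimates are within $1$ of the truth except with probability $2\bar ne^{-2\bar n}$. Answer ``yes'' if the estimate is at least $2k^{1-\epsilon}\log n$ for every $n\in[k^{q_0},\bar n]$, and ``no'' otherwise.

Assertion (b) is immediate. In case (a), Proposition~\ref{prop:lb} applies with $K=k^b$ throughout this range once $k>384$. It gives
\[
R_\pi(\theta^G,n)\ge\frac{k^{1-\epsilon/2}\log n}{4b\log(16k^{29})}\ge3k^{1-\epsilon}\log n
\]
for large $k$, so the answer is ``yes''.
\end{proof}

\section{Applications}

It remains to show that spread systems are hard to distinguish from safe ones. By ETH we mean the randomized exponential time hypothesis: for some $\alpha_0>0$, no bounded error algorithm decides 3SAT on $N$ variables in time $O(2^{\alpha_0N})$. By the sparsification lemma of \citet{ipz01}, the hypothesis is unchanged if $N$ counts clauses instead.

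\subsection{A Nearly Linear Gap from NP-Hardness}

Fix $\epsilon\in(0,1)$ and $m=\lceil48/\epsilon\rceil$. Let $\varphi$ be a 3SAT formula on $N$ variables, with three distinct variables in each clause. We may assume that $N$ is a power of two and is large in terms of $m$. There are at most $4N^3/3$ possible clauses. Assignments are vectors $z\in\F_2^N$, which we also regard as polynomials of degree less than $N$. Put
\[
Q=N^m,\qquad D=N^3.
\]

We use the following result of \citet[Theorem~3.3]{guv09}. Let $E$ be an irreducible polynomial of degree $N$ over the field $\F_D$, and let $h$ be a positive integer. For $y\in\F_D$ and a polynomial $z$ of degree less than $N$, put
\[
\Gamma_y(z)=\big(z(y),\ (z^h\bmod E)(y),\ \ldots,\ (z^{h^{m-1}}\bmod E)(y)\big)\in\F_D^m.
\]
Then every set $Z$ of at most $h^m$ such polynomials satisfies
\begin{equation}\label{eq:guv}
\sum_{y\in\F_D}|\Gamma_y(Z)|\ge\big(D-(N-1)(h-1)m\big)|Z|.
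\end{equation}
We take $h=N$. Since $h$ is a power of the characteristic, each $\Gamma_y$ is additive, as noted by \citet{ch10}. These maps can be constructed in time polynomial in $N$.

Let $\psi:\F_D\times\F_D^m\to\Z_Q$ be a uniformly random function, and put $\chi_y(z)=\psi(y,\Gamma_y(z))$. We call $\psi$ \emph{good} if for every $H\subseteq\Z_Q$ with $|H|\le Q/4$, fewer than $Q$ assignments $z$ satisfy $\chi_y(z)\in H$ for at least half of the values of $y$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:psi}
The function $\psi$ is good with probability at least $0.99$.
\end{lemma}

\noindent\textbf{The gadget.}
Let $\F$ be the field with $N^{4m+2}$ elements, and for $r\in\F$ let $h_r(z)=z(r)$. A \emph{test} $s$ is either an element of $\F_D$ or one of the possible clauses. For a clause $s$, let $\Gamma_s(z)\in\F_2^3$ list the values of its three variables. Let $W_s$ be $\F\times\F_D^m$ in the first case and $\F\times\F_2^3$ in the second. In both cases the \emph{sketch} $z\mapsto(h_r(z),\Gamma_s(z))\in W_s$ is additive.

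The dyadic intervals $v\subseteq\{1,\ldots,N\}$ form a binary tree. We write $o$ for its root and $v',v''$ for the children of an internal node $v$. Let $z_v$ be $z$ with the coordinates outside $v$ set to zero.

For each test, the gadget will describe a random assignment through the sketches of its parts $z_v$. Different tests are tied together only by the distributions of $h_r(z_v)$. The point is that concentrated outputs confine all the parts to a short list. Some $h_r$ is injective on that list, and then all tests must describe the same random assignment.

Below, a \emph{measure} on a finite set is a family of nonnegative variables indexed by that set, and an equality of measures stands for one equation per point. The gadget has an input variable $\xin$, output variables $x_a$ for $a\in\Z_Q$, and variables $t_u$ for $u\in\Z_Q$. For each pair $(u,r)\in\Z_Q\times\F$ it also has the following, where the superscript $u,r$ is usually omitted:
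\begin{itemize}
\item for each node $v$, a measure $p_v$ on $\F$;
\item for each test $s$ and leaf $v=\{i\}$, a measure $f_{s,v}$ on $\{0,\ee_i\}\subseteq\F_2^N$;
\item for each test $s$ and internal node $v$, a measure $f_{s,v}$ on $W_s\times W_s$.
\end{itemize}
We write $g_{s,v}$ for the image of $f_{s,v}$ in $W_s$, under the sketch if $v$ is a leaf and under addition otherwise. Its entries are sums of variables. The equations are as follows.
\begin{itemize}
\item[(E1)] For internal $v$, the two marginals of $f_{s,v}$ equal $g_{s,v'}$ and $g_{s,v''}$.
\item[(E2)] The marginal of $g_{s,v}$ on $\F$ equals $p_v$.
\item[(E3)] For each clause $s$ of $\varphi$, \ $g_{s,o}\big(\F\times\{\text{the triple that falsifies }s\}\big)=0$.
\item[(E4)] $\|p^{u,r}_o\|=t_u$ for all $u$ and $r$, and $\sum_ut_u=\xin$.
\item[(E5)] $x_a=\sum_{u,r,y,v}g^{u,r}_{y,v}\big\{(\xi,\xi'):\psi(y,\xi')+u=a\big\}$, where $y\in\F_D$ and $v$ is internal.
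\end{itemize}
There are $O(N^{19m+10})$ variables and equations, hence at most $Q^{20}$ of each. The \emph{violation} of a nonnegative vector is the sum, over all equations, of the absolute difference between the two sides.

\begin{lemma}\label{lem:gadget}
(a) If $\varphi$ is satisfiable, there is a set $S\subseteq\Z_Q$ with $|S|\le N^4$ such that, for every $u\in\Z_Q$ and every $\xin\ge0$, the gadget has a nonnegative solution whose outputs vanish outside $S+u$.

(b) If the violation is at most $\eta$, every variable is at most $Q^{20}(\xin+\eta)$.

(c) Suppose that $\varphi$ is unsatisfiable, $\psi$ is good, and $H\subseteq\Z_Q$ has $|H|\le Q/4$. If the violation plus $\sum_{a\notin H}x_a$ is at most $\eta$, then $\xin\le8QN^6\eta$.
\end{lemma}

\begin{proof}
(a) Let $z$ satisfy $\varphi$. Put $t_u=\xin$, and set to zero all variables that belong to other shifts. For the shift $u$ and every $r$, let each measure be a point mass of weight $\xin$. Place $p_v$ at $h_r(z_v)$. Place $f_{s,v}$ at $z_v$ if $v$ is a leaf, and at the pair of sketches of $z_{v'}$ and $z_{v''}$ otherwise. Then (E1)--(E4) hold. The outputs defined by (E5) vanish outside $S+u$, where $S=\{\chi_y(z_v):y\in\F_D,\ v\text{ internal}\}$.

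(b) Pass from $\xin$ to the root by (E4) and (E2), and then down the tree by (E1) and (E2). No equation is used twice, so each $t_u$ and the total mass of each measure is at most $\xin+\eta$. By (E5), each output is at most $Q|\F|DN(\xin+\eta)+\eta$.

(c) Fix $u$. Let $\Lambda$ consist of $0$, the unit vectors, and all $z$ such that $\chi_y(z)+u\in H$ for at least half of the values of $y$. Since $\psi$ is good, $|\Lambda|\le2Q$. Put $\Lambda'=\Lambda+\Lambda\supseteq\Lambda$. Two distinct assignments have the same value of $h_r$ for fewer than $N$ values of $r$, and $|\Lambda'|^2N\le16Q^4N<|\F|$. So we can fix $r$ such that $h_r$ is injective on $\Lambda'$. We work with the measures of this pair $(u,r)$, and write $\langle Z\rangle_s\subseteq W_s$ for the set of sketches of the elements of $Z$.

Define $\eta_0=0$ and $\eta_j=6\eta_{j-1}+8\eta$. We claim that for every node $v$ of height $j$ and every test $s$,
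\begin{equation}\label{eq:ind}
g_{s,v}\big(W_s\setminus\langle\Lambda\rangle_s\big)\le\eta_j.
\end{equation}
This holds at the leaves. Let $v$ have height $j\ge1$, and put $\eta'=2\eta_{j-1}+\eta$. By (E1), the induction hypothesis and additivity,
\begin{equation}\label{eq:sum}
g_{s,v}\big(W_s\setminus\langle\Lambda'\rangle_s\big)\le\eta'\qquad\text{for every }s.
\end{equation}
For $y\in\F_D$ let $Z_y=\{z\in\Lambda':\chi_y(z)+u\notin H\}$. In (E5), the mass $g_{y,v}(\langle Z_y\rangle_y)$ contributes to outputs outside $H$, so it is at most $\eta$. By injectivity, a point of $\langle\Lambda'\rangle_y$ whose first coordinate is in $h_r(Z_y)$ belongs to $\langle Z_y\rangle_y$. Hence \eqref{eq:sum} and (E2) give
\[
p_v(h_r(Z_y))\le\eta'+2\eta.
\]
Each $z\in\Lambda'\setminus\Lambda$ belongs to more than half of the sets $Z_y$. Averaging over $y$, we obtain
\[
p_v(h_r(\Lambda'\setminus\Lambda))\le2\eta'+4\eta.
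\]
By (E2) again, $g_{s,v}(\langle\Lambda'\setminus\Lambda\rangle_s)\le2\eta'+5\eta$ for every test $s$. Adding \eqref{eq:sum} bounds the left side of \eqref{eq:ind} by $3\eta'+5\eta=\eta_j$. This proves the claim.

Since $\eta_j\le2\cdot8^j\eta$, the bound at the root is at most $2N^3\eta$. For a clause $s$ of $\varphi$, let $\Lambda_s$ be the set of elements of $\Lambda$ that falsify it. By \eqref{eq:ind}, injectivity, (E3) and (E2),
\[
p_o(h_r(\Lambda_s))\le2N^3\eta+2\eta\le3N^3\eta.
\]
By \eqref{eq:ind} and (E2), the same bound holds for $p_o(\F\setminus h_r(\Lambda))$. As $\varphi$ is unsatisfiable, the sets $\Lambda_s$ cover $\Lambda$. Summing at most $2N^3$ bounds gives $\|p_o\|\le6N^6\eta$. By (E4), $t_u\le7N^6\eta$. This holds for every $u$, and (E4) then gives $\xin\le8QN^6\eta$.
\end{proof}

\noindent\textbf{The system.}
The gadget has far more variables than outputs. We compose it with itself so that this overhead becomes a small power of the total size. Take a variable $x_\omega$ for every word $\omega$ over $\Z_Q$ of length at most $m$. For every word $\omega$ of length less than $m$, take a copy of the gadget with input $x_\omega$ and outputs $x_{\omega a}$. Let $Ax=0$ be the collection of all their equations.

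Mark the variables $x_\omega$ with $\omega$ of length $m$, so that $J=\Z_Q^m$. Each of them occurs in exactly one equation. The entries of $A$ are $0$ and $\pm1$, and the problem $\mathcal{P}(A,J)$ satisfies
\[
Q^m\le k\le Q^{m+20},\qquad w\le k,\qquad\sigma\le k^3.
\]
It can be constructed in time polynomial in $N$. Let $I=\emptyset$, let $\nu$ be uniform on $J$, let $\beta=5^{-m}$, and let $\gamma$ be the largest power of two not exceeding $k^{-28}$.

\begin{proposition}\label{prop:sat}
If $\varphi$ is satisfiable, the system is $k^{1-\epsilon/2}$-spread. If $\varphi$ is unsatisfiable and $\psi$ is good, the system is safe.
\end{proposition}

\begin{proof}
Let $\varphi$ be satisfiable. Draw $u_1,\ldots,u_m$ independently and uniformly from $\Z_Q$. Put $x_\emptyset=1$, and apply Lemma~\ref{lem:gadget}(a) with the shift $u_j$ in all gadgets whose input word has length $j-1$. The marked part of the resulting solution vanishes outside $\prod_j(S+u_j)$. A given word lies in this set with probability at most $(N^4/Q)^m=Q^{4-m}$. Finally,
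\[
Q^{m-4}\ge k^{1-24/(m+20)}\ge k^{1-\epsilon/2}.
\]

Now let $\varphi$ be unsatisfiable and $\psi$ good. Let $\nu(H)\le\beta$, $x\ge0$ and $\eta=\err_H(x)$. Call a word of length $j$ \emph{light} if the fraction of its extensions to length $m$ that lie in $H$ is less than $4^{j-m}$. The empty word is light. A light word of length $m$ is outside $H$. A shorter light word has fewer than $Q/4$ children that are not light.

Let $X_j$ be the maximum of $\eta$ and of the values $x_\omega$ at the light words of length $j$. Then $X_m=\eta$. At a light word of length $j<m$, apply Lemma~\ref{lem:gadget}(c) to the set of its children that are not light. This gives
\[
X_j\le8QN^6(\eta+QX_{j+1})\le Q^3X_{j+1}.
\]
Hence $x_\emptyset\le Q^{3m}\eta$. Applying Lemma~\ref{lem:gadget}(b) at each of the $m$ levels, we find that
\begin{equation}\label{eq:allvars}
\text{every variable is at most }Q^{21m}Q^{3m}\eta\le k^{24}\eta.
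\end{equation}
Thus $w\|x\|\le k^{26}\eta$, which implies \eqref{eq:harmless}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Assume $\NP\not\subseteq\BPP$. For every $\epsilon\in(0,1)$ there is a constant $C$, and for every efficient, polynomially consistent algorithm $\alg$ there is an integer $q_0$, with the following property. For every integer $q\ge q_0$ there are problems with arbitrarily large $k$ and with $\sigma\le k^3$, each of which has a parameter $\bar\theta$ and a policy $\pi^0$ such that:
\begin{itemize}
\item[(i)] $\pi^0$ is f-UF, and $R_{\pi^0}(\theta,n)\le(C\sqrt{kn}+k^C)\log n$ for all $\theta$ and all $n\ge2$;
\item[(ii)] $R_{\pi^0}(\bar\theta,n)\le C\log n$ for all $n\ge2$;
\item[(iii)] $R_\alg(\bar\theta,n)\ge k^{1-\epsilon}\log n$ for all $n\in[k^{q_0},k^q]$.
\end{itemize}
Under ETH, the upper limit $k^q$ can be replaced by $2^{k^\alpha}$, where $\alpha>0$ depends only on $\epsilon$.
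\end{theorem}

\begin{proof}
Choose $b$ so that $\alg$ satisfies \eqref{eq:cons} whenever $\sigma\le k^3$, and let $q_0=2b(b+30)$. Consider the problems that come from an unsatisfiable $\varphi$ and a good $\psi$, with $\bar\theta=\theta^\emptyset$. By Propositions~\ref{prop:sat} and~\ref{prop:ub}, they all satisfy (i) and (ii), with a constant $C$ that depends only on $m$.

Suppose that only finitely many of them satisfy (iii). Given a formula with $N$ large, draw $\psi$, build the system, and apply Proposition~\ref{prop:sim} to $\alg$ with $G=\emptyset$ and $\bar n=k^q$. If the formula is satisfiable, the system is $k^{1-\epsilon/2}$-spread, and the answer is ``yes'' with probability at least $0.9$. If it is unsatisfiable, then with probability at least $0.99$ the function $\psi$ is good. In that case $\emptyset$ is harmless and (iii) fails, so the answer is ``no'' with probability at least $0.9$. The running time is polynomial in $N$. Hence $\NP\subseteq\BPP$, a contradiction.

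For the last assertion take $\alpha=1/(2m(m+20))$ and $\bar n=\lfloor2^{k^\alpha}\rfloor$. Then $k^\alpha\le\sqrt N$, and the same procedure would decide 3SAT in time $2^{O(\sqrt N)}$.
\end{proof}

\begin{corollary}
Unless $\NP\subseteq\BPP$, no randomized polynomial time algorithm, given a problem and a rational parameter $\theta$, distinguishes $M^*(\theta)\le C$ from $M^*(\theta)\ge k^{1-\epsilon}$. Here $C=C(\epsilon)$ is the constant of Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
If $\varphi$ is unsatisfiable and $\psi$ is good, then $\emptyset$ is harmless and $M^*(\theta^\emptyset)\le C$. If $\varphi$ is satisfiable, then either $\emptyset$ is not harmless, which an LP detects, or Proposition~\ref{prop:lb} gives $M^*(\theta^\emptyset)\ge k^{1-\epsilon}$ for large $k$.
\end{proof}

\begin{remark}
The exponent is sharp for these problems. Run $\pi^0$ with $\beta=1/(2k)$. Then only $H=\emptyset$ has $\nu(H)\le\beta$, so safety is decided by one LP. Together with $\pi^U$ on problems that are not of the form $\mathcal{P}(A,J)$, this is an efficient, polynomially consistent algorithm. By Proposition~\ref{prop:ub}(b), its regret at $\bar\theta$ is $O(k\log k\log n)$.
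\end{remark}

\begin{remark}\label{rem:nondeg}
The gap at polynomial horizons persists for nondegenerate LPs. Apply the usual lexicographic perturbation, which raises $c^0_j$ by $\varrho^j$, with $\varrho=2^{-k^2}$. After scaling to integers, the original data have subdeterminants of order $2^{O(k\log k)}$. So for large $k$ the perturbed LP is nondegenerate, and its size is at most $k^6$.

The original net costs are multiples of $1/L$, so the two problems have the same feasible activation sequences of length at most $k^q$. Mixing with a cheap bandit shows that $z^*$ increases by at most $L\varrho$. Up to period $k^q$, all regrets therefore change by less than $1$. We may thus apply Proposition~\ref{prop:sim}, with a larger $b$, to $\alg$ run on the perturbed problem. For the comparison policy we run $\pi^0$ for $k^q$ periods and then $\pi^U$. This gives (i), (iii), and (ii) for $n\le k^q$.
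\end{remark}

\subsection{Means Bounded Away from Zero and One}

In Section~4.1 the margin $\gamma$ is polynomially small. Under ETH it can be a constant. All the parameters \eqref{eq:thetaG} then have their coordinates in a fixed compact subinterval of $(0,1)$, and the alternatives used in Proposition~\ref{prop:lb} beat the incumbent by a constant amount.

We start from the problem of finding a clique of fixed size $B\ge3$ in a simple graph on $[N]=\{1,\ldots,N\}$, where $N$ is large. In this subsection put
\[
m=\lceil6/\epsilon\rceil,\qquad\zeta=\frac1{32B^4},\qquad Q=\frac{16N^m}{\zeta},\qquad D=\frac{\lceil\log(200QN)\rceil}{\zeta}.
\]
For $r\in[D]$ and $z\in[N]$, let $a\mapsto h_r(a,z)$ be independent uniformly random permutations of $[Q]$. The \emph{neighbors} of a pair $(a,z)$ are the $D$ pairs $(r,h_r(a,z))$. We call the permutations \emph{good} if, for every set $Y\subseteq[Q]\times[N]$ with $|Y|\le\zeta Q/16$, each element of $Y$ can be given $(1-\zeta)D$ of its neighbors so that no neighbor is given twice. We refer to these as its \emph{private} neighbors. The following lemma is proved in the appendix.

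\begin{lemma}\label{lem:perm}
The permutations are good with probability at least $0.99$.
\end{lemma}

The system describes flows that read $B$ vertices one at a time and hash them, with a fresh seed $r$ at each step. The \emph{states} at level $t=0,\ldots,B$ form the set $\mathcal{S}_t=[D]^t\times[Q]$. For a state $s=(\rho,a)$ below level $B$ and a vertex $z$, the \emph{successors} of $(s,z)$ are the $D$ states $(\rho r,h_r(a,z))$. For $u\in[B]$ and $v\in[N]$, a vertex $z$ is \emph{allowed at step $t$ for $(u,v)$} if either $t=u$ and $z=v$, or $t\ne u$ and $z$ is adjacent to $v$.

There is a variable $f_{u,v}(s,z)$ whenever $t\in[B]$, $s\in\mathcal{S}_{t-1}$, and $z$ is allowed at step $t$ for $(u,v)$. This flow is divided equally among the successors of $(s,z)$. Thus the flow arriving at a state $s'$ is $g_{u,v}(s')=D^{-1}\sum f_{u,v}(s,z)$, summed over the pairs that have $s'$ as a successor. There is also a marked variable $p(s)$ for each $s\in J=\mathcal{S}_1\cup\cdots\cup\mathcal{S}_B$. The equations are
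\begin{align}
\sum_zf_{u,v}(s,z)&=g_{u,v}(s), && s\in J\setminus\mathcal{S}_B,\ u\in[B],\ v\in[N],\tag{F1}\\
\sum_vg_{u,v}(s)&=\sum_vg_{1,v}(s), && s\in J,\ u\ge2,\tag{F2}\\
p(s)&=\sum_vg_{1,v}(s), && s\in J.\tag{F3}
\end{align}
Here $w\le B+2$. For large $N$ we have $Q\le k\le N^{m+3}$ and $\sigma\le k^3$. Let $I=\emptyset$, and let $\nu$ choose a level $t\in[B]$ uniformly and then a state of $\mathcal{S}_t$ uniformly. Let $\beta=\zeta^2/(64B)$, and let $\gamma$ be the largest power of two not exceeding $\zeta/(B+2)$.

\begin{proposition}\label{prop:clique}
If the graph has a $B$-clique, the system is $k^{1-\epsilon/2}$-spread. If it has none and the permutations are good, the system is safe.
\end{proposition}

\begin{proof}
Let $z_1,\ldots,z_B$ be a clique. Draw $a_\emptyset$ uniformly from $[Q]$, and put $a_{\rho r}=h_r(a_\rho,z_t)$ for $\rho\in[D]^{t-1}$. For all such $\rho$, and all $u$ and $r$, set
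\[
f_{u,z_u}((\rho,a_\rho),z_t)=D^{1-t},\qquad p(\rho r,a_{\rho r})=D^{-t},
\]
and set the other variables to zero. This solves (F1)--(F3). Each $a_\rho$ is uniform, so the system is $Q$-spread. Moreover $Q\ge k^{m/(m+3)}\ge k^{1-\epsilon/2}$.

Now suppose that there is no $B$-clique and the permutations are good. Let $\nu(H)\le\beta$, $x\ge0$ and $\|x\|=1$. Since $\gamma w\le\zeta$, it suffices to derive a contradiction from $\err_H(x)<\zeta$. We shall label states by sequences of vertices, and show that almost all of each flow agrees with the labels.

Call $\rho\in[D]^{t-1}$ \emph{crowded} if $H$ contains at least $\zeta DQ/64$ of the states $(\rho r,a)$. The density of $H$ in $\mathcal{S}_t$ is at most $B\beta=\zeta^2/64$. So at most a fraction $\zeta$ of the words of each length is crowded.

For a word $\rho$ that is not crowded, let $Y_\rho$ be the set of pairs $(a,z)$ such that at least half of the successors of $((\rho,a),z)$ lie in $H$. If $Y_\rho$ had a subset of size $\zeta Q/16$, the private neighbors of that subset would give at least $(1/2-\zeta)D\,\zeta Q/16\ge\zeta DQ/64$ states $(\rho r,a)$ in $H$. Hence $|Y_\rho|<\zeta Q/16$, and we can fix $(1-\zeta)D$ private successors for each pair in $Y_\rho$.

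Give the states of level $0$ the empty label. If $s$ has the label $\omega$, give the label $\omega z$ to the private successors of $(s,z)$. The other states have no label. No state receives two labels.

Fix $u$. Call a pair $(v,s)$ \emph{faulty} if $s$ has no label, or if some vertex in its label is not allowed for $(u,v)$ at the corresponding step. Let $\phi_t$ be the sum of $g_{u,v}(s)$ over the faulty pairs at level $t$, and let $\phi_0=0$. A flow $f_{u,v}(s,z)$ from $s=(\rho,a)\in\mathcal{S}_{t-1}$ can arrive at a faulty pair in only four ways.

\begin{enumerate}
\item The pair $(v,s)$ is already faulty. By (F1), such flow totals at most $\phi_{t-1}+\zeta$.

\item The word $\rho$ is crowded. Let $F(\rho)=\sum_{v,a,z}f_{u,v}((\rho,a),z)$. Then $|F(\rho r)-F(\rho)/D|$ is at most the violation of (F1) at the states with word $\rho r$. By induction on the level,
\[
\sum_{\rho\in[D]^{t-1}}\big|F(\rho)-D^{1-t}F(\emptyset)\big|\le\zeta.
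\]
Since $F(\emptyset)\le1$, the flow from crowded words totals at most $2\zeta$.

\item The word $\rho$ is not crowded and $(a,z)\notin Y_\rho$. More than half of such flow arrives outside $H$. By (F2) and (F3), the total arrival outside $H$ is at most $\err_H(x)<\zeta$. So such flow totals at most $2\zeta$.

\item We have $(a,z)\in Y_\rho$, but the successor is not private. This is a fraction $\zeta$ of a flow that totals at most $1$.
\end{enumerate}
Therefore $\phi_t\le\phi_{t-1}+6\zeta$, and $\phi_B\le6B\zeta$.

Since there is no clique, every $s\in\mathcal{S}_B$ has an index $u$ for which all pairs $(v,s)$ are faulty. By (F2) and (F3),
\[
p(\mathcal{S}_B)\le B(6B\zeta+\zeta)\le7B^2\zeta.
\]
The variables fall into $B(B+1)$ groups: the flows with a given $u$ and step $t$, and the marked variables of a given level. Summing (F1)--(F3) over the states of each level shows that the total of every group is within $\zeta$ of $p(\mathcal{S}_B)$. Hence $\|x\|\le B(B+1)\cdot8B^2\zeta\le1/2$, a contradiction.
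\end{proof}

\begin{theorem}\label{th:const}
Assume ETH. For every efficient, polynomially consistent algorithm $\alg$ there is an integer $q_0$ with the following property. For all $\epsilon\in(0,1)$ and integers $q\ge q_0$ there are constants $C,\Delta>0$, and problems with arbitrarily large $k$ and $\sigma\le k^3$, for which (i)--(iii) of Theorem~\ref{th:main} hold with all coordinates of $\bar\theta$ in $[1/2,1-\Delta]$.
\end{theorem}

\begin{proof}
Take $b$ and $q_0$ as in the proof of Theorem~\ref{th:main}. Given a 3SAT formula with $M$ clauses, divide the clauses into $B$ nearly equal groups. Take a vertex for each group and each assignment to its variables that satisfies it. Join two vertices if they come from different groups and agree on their common variables. After adding isolated vertices, the graph has $N=B\,8^{\lceil M/B\rceil}$ vertices. It has a $B$-clique exactly when the formula is satisfiable.

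Building the system and applying Proposition~\ref{prop:sim} with $G=\emptyset$ and $\bar n=k^q$ takes time $O(N^c)$, where $c$ depends on $\alg$, $\epsilon$ and $q$, but not on $B$. Fix $B$ so large that this is $O(2^{\alpha_0M})$, with $\alpha_0$ the constant in the clause form of ETH.

Now $\beta$ and $\gamma$ are constants. By Propositions~\ref{prop:clique} and~\ref{prop:ub}, unsatisfiable formulas and good permutations give problems that satisfy (i) and (ii), with $\bar\theta=\theta^\emptyset$ and $\Delta=\gamma/16$. If only finitely many of them satisfied (iii), the procedure would decide 3SAT as in the proof of Theorem~\ref{th:main}, contrary to ETH.
\end{proof}

\subsection{Fixed Costs and Unlimited Preprocessing}

In Theorem~\ref{th:main} the difficulty lies in analyzing the costs, and one might hope to do this once, offline. The next result moves the formula from the costs into the unknown means. Offline computation then does not help.

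\begin{theorem}\label{th:fixed}
Assume $\NP\not\subseteq\mathsf{P/poly}$ and let $\epsilon\in(0,1)$. There is one sequence of problems, with $k\to\infty$ and $\sigma\le k^3$, that has the following two properties.

(a) Each problem has a set $\bar\Theta$ of parameters and a policy $\pi^0$ that satisfies (i) of Theorem~\ref{th:main}, such that $R_{\pi^0}(\theta,n)\le k^\epsilon\log n$ for all $\theta\in\bar\Theta$ and $n\ge2$.

(b) Let $b\ge2$ and $q\ge q_0=2b(b+30)$ be integers. Choose for each problem a feasible policy $\pi$ that satisfies \eqref{eq:cons} and whose first $n$ periods are computed by a randomized Boolean circuit of size at most $(kn)^b$. Then infinitely many of the problems have a parameter $\bar\theta\in\bar\Theta$ with $R_\pi(\bar\theta,n)\ge k^{1-\epsilon}\log n$ for all $n\in[k^{q_0},k^q]$.
\end{theorem}

\begin{proof}
For each large power of two $N$, fix a good $\psi$ and take the system of Section~4.1 without the equations (E3). For every possible clause $s$, add a marked variable $x_s$ and one equation. The equation states that $x_s$ is the sum of the left sides of (E3) for $s$, over all gadgets and all pairs $(u,r)$. The resulting system does not depend on any formula. Let $I$ be the set of new variables. Keep $\nu$ and $\beta$, and define $\gamma$ from $k$ as before. The bounds on $k$, $w$ and $\sigma$ still hold.

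For a formula $\varphi$, let $G_\varphi\subseteq I$ consist of the clauses that are not in $\varphi$. If $\varphi$ is satisfiable, the solutions in the proof of Proposition~\ref{prop:sat} extend to the new system, with $x_s=0$ for all $s\in\varphi$. So the system is $k^{1-\epsilon/2}$-spread outside $G_\varphi$.

Let $\varphi$ be unsatisfiable, and let $\eta=\err_{G_\varphi\cup H}(x)$, where $H\subseteq J\setminus I$ and $\nu(H)\le\beta$. For $s\in\varphi$, the total violation of the old equations (E3) is at most $x_s$ plus the violation of the new equation. Hence the old variables have error at most $\eta$ in the system of Section~4.1 for $\varphi$. By \eqref{eq:allvars} each of them is at most $k^{24}\eta$, and so each new variable is at most $2k^{25}\eta$. Thus $w\|x\|\le k^{28}\eta$, and $G_\varphi$ is safe.

Let $\bar\Theta=\{\theta^{G_\varphi}:\varphi\text{ unsatisfiable}\}$. Since $|I|\le2N^3$ and $k\ge N^{m^2}$, Proposition~\ref{prop:ub} gives (a) for large $N$. If (b) failed, Proposition~\ref{prop:sim} with $G=G_\varphi$ and $\bar n=k^q$ would give bounded error circuits of polynomial size for 3SAT, for all large $N$. Amplifying their success probability and fixing the random bits would give $\NP\subseteq\mathsf{P/poly}$.
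\end{proof}

\section{Conclusions}

Linear side constraints keep planning easy, but they make optimal exploration intractable. On suitable instances the optimal regret is $O(\log n)$, with a constant that does not depend on the number of bandits, while a given efficient, polynomially consistent algorithm pays $k^{1-\epsilon}\log n$. No efficiently computable index or sampling rule can therefore be nearly instance optimal at polynomial horizons throughout the model of \citet{bkk18}.

These are worst case results, and they leave room for efficient optimal policies on special classes of constraints. Our constructions use bounded means and many different cheap bandits. We do not know whether a comparable gap exists for Normal rewards with unbounded means, or when the only cheap bandit is an idle one.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
(a) Give consumer $i$ and producer $i$ the same frequency $x_i/(2\|x\|)$. The total net cost is proportional to $(0,Ax,-Ax)=0$, and the consumers occupy half of the periods.

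(b) Let $x$, $x'$ and $y=(y^0,y^+,y^-)$ be feasible frequencies of the consumers, producers and suppliers. Put $\xi=\|x'\|+\|y\|-\|x\|=1-2\|x\|$. The resource constraints read
\[
x\le x'+y^0+\frac{\xi}{L}\one,\qquad
A^+x\le A^-x'+y^++\frac{\xi}{L}\one,\qquad
A^-x\le A^+x'+y^-+\frac{\xi}{L}\one.
\]
Summing the first group gives $0\le\xi(1+(d+1)/L)$, so $\xi\ge0$. Let $u=x'-x+y^0+(\xi/L)\one$. Then $u\ge0$ and $u\ge x'-x$. The other two groups give
\[
Ax\le A^-u+y^++\frac{\xi}{L}\one,\qquad-Ax\le A^+u+y^-+\frac{\xi}{L}\one.
\]
Both right sides are nonnegative. Since $w\ge1$, it follows that
\[
\|Ax\|\le w\Big(\|u\|+\|y^+\|+\|y^-\|+\frac{2d'\xi}{L}\Big)=2w\xi.
\]
Let $\bar x=(x_1,\ldots,x_d)$, and let $\mu_i$ be the mean of consumer $i$. For $i\ge1$ we have $\theta_0-\mu_i\ge-\gamma/8$, and for $i\in J\setminus H$ we have $\theta_0-\mu_i\ge1/4-\gamma/8$. Therefore
\[
\frac{\theta_0}{2}-\sum_{i=0}^d\mu_ix_i
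=\frac{\theta_0\xi}{2}+\sum_{i=1}^d(\theta_0-\mu_i)x_i
\ge\frac{\|A\bar x\|}{8w}+\frac{\bar x(J\setminus H)}{4}-\frac{\gamma\|\bar x\|}{8}.
\]
The right side is at least $\err_H(\bar x)/(8w)-\gamma\|\bar x\|/8$, which is nonnegative by \eqref{eq:harmless}. The incumbent attains the value $\theta_0/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
The policy first activates a cheap bandit $2k\kappa$ times. This builds a stock of at least $2k\max|\delta^i_j|$ in every resource. Number the later periods $t=1,2,\ldots$. Let $N_i(t)$ count the activations of bandit $i$ in periods $1,\ldots,t-1$, and let $\hat\mu_i(t)$ be their average reward. Let $r_i(t)$ be the least power of two that is at least $\sqrt{2\log(kt)/N_i(t)}$. Put $U_i(t)=\min\{1,\hat\mu_i(t)+r_i(t)\}$, with $U_i(t)=1$ if $N_i(t)=0$.

Let $x(t)$ be an optimal vertex of \eqref{eq:lp} for the means $U_i(t)$, and let $X(t)=\sum_{s\le t}x(s)$. In period $t$, activate a bandit that maximizes $X_i(t)-N_i(t)$. This algorithm is efficient.

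The numbers $X_i(t)-N_i(t)$ sum to $1$, so the largest one is positive. By induction, the numbers $X_i(t)-N_i(t+1)$ all exceed $-1$, and they sum to $0$. Hence $\|X(t)-N(t+1)\|\le2k$ and $N_i(t)\ge X_i(t)-k$. The first bound and the initial stock make the policy feasible. With $\Delta_t=z^*(\theta)-\sum_i\mu_i(\theta)x_i(t)$, the first bound also gives
\[
R_{\pi^U}(\theta,n)\le2k\kappa+2k+E_\theta\sum_{t\le n}\Delta_t.
\]

By Hoeffding's inequality and a union bound over bandits and sample sizes, with probability at least $1-2t^{-3}$ we have $|\hat\mu_i(t)-\mu_i|\le r_i(t)$ for all $i$ with $N_i(t)>0$. On this event $\Delta_t\le\sum_i(U_i(t)-\mu_i)x_i(t)$. If $X_i(t)\ge2k$, then $N_i(t)\ge X_i(t)/2$. So the Cauchy--Schwarz inequality gives $\Delta_t\le a_t+\sqrt{b_t}$ on this event, where
\[
a_t=\sum_{i:X_i(t)<2k}x_i(t),\qquad
b_t=64\log(kt)\sum_{i:X_i(t)\ge2k}\frac{x_i(t)}{X_i(t)}.
\]
We have $\sum_ta_t\le2k^2$. In the terms of $b_t$ we have $X_i(t-1)\ge1$ and $x_i(t)/X_i(t)\le\log(X_i(t)/X_i(t-1))$. Hence $\sum_{t\le n}b_t\le64k\log^2(kn)$, and the regret is at most $8\sqrt{kn}\log(kn)+O(\sigma^2)$. This proves the first assertion for $n\ge k$. For $n<k$ it is trivial.

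For a fixed problem and parameter the LP has finitely many vertices, so each $\Delta_t$ is either $0$ or at least some $\Delta>0$. On the same event, $\Delta_t\le\Delta_t^2/\Delta\le2(a_t+b_t)/\Delta$. Summing over $t$ gives $O(\log^2n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Fix $H$ with $|H|\le Q/4$, and a set $Z$ of $Q$ assignments. By \eqref{eq:guv}, for $N\ge10m$ the $DQ$ pairs $(y,z)\in\F_D\times Z$ produce at least $0.9DQ$ distinct arguments $(y,\Gamma_y(z))$ of $\psi$. If $\chi_y(z)\in H$ for at least half of these pairs, then at least $0.4DQ$ distinct arguments are mapped into $H$.

There are at most $DQ$ distinct arguments, and each is mapped into $H$ independently with probability at most $1/4$. By Hoeffding's inequality, the event has probability at most $\exp(-0.045DQ)$. There are at most $2^{(N+1)Q}$ choices of $H$ and $Z$. Since $D=N^3$, the union bound is below $0.01$ for large $N$.
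\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Fix a set $Y$ of size $j\le\zeta Q/16$, and reveal the $Dj$ values $h_r(a,z)$, for $r\in[D]$ and $(a,z)\in Y$, one at a time. Given the past, each value is uniform on at least $Q/2$ points. It therefore repeats an earlier value with the same $r$ with probability at most $2j/Q\le\zeta/8$. The probability of at least $\zeta Dj$ repetitions is at most
\[
\binom{Dj}{\zeta Dj}\Big(\frac{\zeta}{8}\Big)^{\zeta Dj}\le\Big(\frac{e}{8}\Big)^{\zeta Dj}\le e^{-\zeta Dj}\le(200QN)^{-j}.
\]
There are at most $(QN)^j$ sets of size $j$. So with probability at least $0.99$, every set $Y$ with $|Y|\le\zeta Q/16$ has at least $(1-\zeta)D|Y|$ distinct neighbors. Hall's theorem, applied to $(1-\zeta)D$ copies of each element of $Y$, then provides the private neighbors.
\end{proof}

\end{document}
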